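# The cost of locality in permutation-invariant classical shadows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classical shadows (CSs) estimate $k$-local observables of a generic state at a cost exponential in $k$. For permutation-invariant (PI) states of $n$ qubits, Sauvage and Larocca reduced this cost to $O(n^2)$. We determine its optimal dependence on both $n$ and $k$. Consider observables of unit spectral norm, revealed after the copies have been measured one at a time. At fixed local dimension $D$ and small error $\varepsilon$, the sample complexity is
$$\Theta\big((n/(n-k+1))^{D(D-1)/2}\,\varepsilon^{-2}\big).$$
Thus the cost of an arbitrary observable on 99% of the system does not grow with $n$. For qubits, we attain such a constant cost with three rounds of single-qubit measurements on each copy. Feed-forward is essential here. Non-adaptive single-qubit measurements have constant cost exactly when $k=O(\sqrt{n\log n})$. Measurements along a common axis, which include the shallow protocol of Sauvage and Larocca, have constant cost exactly when $k=O(1)$.

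## I. Introduction

Classical shadows (CSs) [1] allow one to measure a quantum state first and to decide later which properties to estimate. If a protocol provides unbiased single-shot estimates with second moment at most $V$, then
$$S=O\big(V\varepsilon^{-2}\log(M/\delta)\big)\tag{1}$$
copies determine $M$ expectation values to error $\varepsilon$, with failure probability at most $\delta$. For generic states, $V$ is governed by locality. Random Pauli measurements give $V\le 4^k$ for observables of unit norm on $k$ qubits, and exponential growth is unavoidable [1].

Symmetry changes this picture. Sauvage and Larocca [2] studied two kinds of CSs for permutation-invariant (PI) states. Their deep protocols use the quantum Schur transform (QST) and have $V=O(n^2)$ on $n$ qubits. Their shallow protocol measures all qubits along one random axis. On GHZ states, they observed a mild dependence on locality. For instance, the variance for $Z^{\otimes n/2}$ appeared linear in $n$ for the shallow protocol and constant for one of the deep ones.

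These observations raise the question of what locality costs under permutation symmetry, for the worst state and observable and the best protocol.

#### 1. Scope and contributions

We show that the relevant parameter is the fraction of the system on which the observable does *not* act. Define
$$\kappa:=\frac{n}{n-k+1}.\tag{2}$$
For observables of unit norm and single-copy measurements, the optimal cost is $\Theta(\kappa)$ for qubits. For qudits of fixed dimension $D$, it is $\Theta(\kappa^{D(D-1)/2})$.

We then construct a qubit protocol with no entangling gates and $V=O(\kappa^4)$. It has constant cost whenever any single-copy protocol does. Finally, we find the largest locality at which two simpler classes of measurements have constant cost. Table I collects the qubit results.

| Measurement of each copy | Lower bound | Upper bound | Constant cost iff |
|---|---|---|---|
| Common axis, as in [2] | $k$ | $k^4$ | $k=O(1)$ |
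| Single-qubit, non-adaptive | $k^2/(n\log 2k)$ | $e^{O(k^2/(n\log n))}$ if $k\le n^{5/8}$ | $k=O(\sqrt{n\log n})$ |
| Single-qubit, three rounds | $\kappa$ | $\kappa^4$ | $n-k=\Omega(n)$ |
| Arbitrary | $\kappa$ | $\kappa$ | $n-k=\Omega(n)$ |

*Table I. Worst-case sample complexity for PI qubit states and $k$-local observables of unit norm. Entries are in units of $\varepsilon^{-2}\log(1/\delta)$ and hold up to constants, for small $\varepsilon$.*

#### 2. Related works

The protocols of Ref. [2] build on PI tomography [3] and on Ref. [4]. They have since been used in the simulation of equivariant circuits [5] and in the study of shadow verification [6]. West et al. [7] gave an $\mathsf{SU}(2)$ protocol with an explicit inverse channel and variance at most $\frac43(n+1)^4$. Applying the Frobenius-norm bound of Ref. [1] inside each Schur block gives $O(n)$, which is the case $k=n$ of our upper bound. All of these guarantees grow with $n$ at $k=n/2$.

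Finite de Finetti theorems [8] approximate a $k$-body marginal by a mixture of product states, with error $O(k/n)$ at fixed $D$. For an estimator, this error is a bias that further samples cannot remove.

The closest unbiased construction we know is due to Müller-Hermes, Nechita and Reeb [9]. They recover marginals exactly from an entangled coherent-state measurement on the symmetric subspace. Their estimates keep the resulting estimator bounded for $k=O(\sqrt n)$. We reach any fixed fraction $k/n<1$, for all PI states, and for qubits we need only single-qubit measurements.

Several ingredients have earlier origins:

- Lemma A1 is a variant of the arguments of Refs. [8, 10].
- Explicit inversion of collective spin measurements goes back to spin tomography [11].
- Aligning a measurement with a preliminary estimate is standard in adaptive tomography [12].
- Eq. (4) uses the rank argument familiar from conformal prediction [13].
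- App. C uses Hoeffding's decomposition of U-statistics [14].

## II. Locality and classical shadows

We fix notation (Sec. II A), define the task (Sec. II B), and record two consequences of permutation invariance (Sec. II C).

### A. Notations

The state $\rho$ acts on $(\mathbb C^D)^{\otimes n}$ and commutes with all permutations of the qudits. Unless stated otherwise, $D=2$. The observable $O$ acts on $k$ qudits, with $1\le k\le n$, and satisfies $\|O\|_\infty\le1$. We call the other $s=n-k$ qudits *spectators*.

The Frobenius norm is $\|\cdot\|$. The symbols $\lesssim,\gtrsim,\asymp$ and the positive constants $c,C,\varepsilon_0$ depend only on $D$. The qubit state with Bloch vector $r$ is $\tau_r=(I+r\cdot\vec\sigma)/2$.

Randomly relabelling the qudits makes any state PI. Our results therefore apply equally to arbitrary states and to the permutation average of $O\otimes I$ [2].

### B. Classical shadows

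A *protocol* consists of a measurement on one copy, which may depend on $n$ and $k$ but not on $O$, and of an estimator $\hat o$ for each $O$. We require $\mathbb E[\hat o]=\mathrm{Tr}[O\rho]$ for all PI states, and write $V=\sup_{\rho,O}\mathbb E[\hat o^2]$.

Our lower bounds allow more general procedures. One measures $S$ copies in turn and retains only classical data. Each measurement may depend on earlier outcomes, unless the class is called non-adaptive. Then $O$ is revealed, and the data are processed arbitrarily, with bias allowed.

The *sample complexity* $S^*$ of a class of measurements is the least $S$ that achieves error at most $\varepsilon$ with probability at least $1-\delta$, for every $\rho$ and $O$. Throughout,
$$0<\varepsilon\le\varepsilon_0,\qquad 0<\delta\le1/3,\qquad S_0:=\varepsilon^{-2}\log(1/\delta).$$
Median of means gives $S^*\lesssim VS_0$.

### C. Permutation invariance

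First, moments can be bounded on product states. If $E\ge0$ acts on $m\le n/2$ qubits, then (App. A)
$$\mathrm{Tr}[E\rho]\le 8\max_{|r|\le 1}\mathrm{Tr}[E\,\tau_r^{\otimes m}].\tag{3}$$

Second, spectators can localize an observable without introducing bias. Let $\{E_y\}$ be a measurement on a batch of spectators, with a real outcome $y$. On a second batch of the same size, define
$$G_y=E_y+2\sum_{y'<y}E_{y'}.$$
The average of $\sum_yE_y\otimes G_y$ and its image under exchange of the batches is the identity. Hence, for every PI state,
$$\mathrm{Tr}[O\rho]=\sum_y\mathrm{Tr}[(O\otimes E_y\otimes G_y)\rho].\tag{4}$$
We may thus measure $y$ on the first batch and then estimate $O\otimes G_y$. This new observable vanishes unless the second batch scores at most $y$.

## III. Permutation-invariant classical shadows

We first consider unrestricted measurements (Sec. III A), and then single-qubit measurements with and without feed-forward (Secs. III B and III C).

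### A. Deep permutation-invariant classical shadows

**Theorem 1.** *For qubits and all $1\le k\le n$, there is a protocol with $V\lesssim\kappa$. Arbitrary single-copy measurements have $S^*\asymp\kappa S_0$.*

This is the case $D=2$ of Theorem 4, proved in App. D. The scaling has a simple interpretation. A spin-$j$ block consists of $2j$ symmetric qubits together with singlets. About $2js/n$ of the symmetric qubits are spectators. They locate the spin within a region of the Bloch sphere that holds about $n/s$ orthogonal states. A random measurement adapted to this region only pays for that dimension.

### B. Shallow permutation-invariant classical shadows

**Theorem 2.** *For qubits and all $1\le k\le n$, there is a protocol with $V\lesssim\kappa^4$ that uses at most three rounds of projective single-qubit measurements. Each qubit is measured at most once, and copies are treated independently.*

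#### 1. Adaptive protocol

By padding $O$ with identities, we may assume $k\ge n/2$. Let $b=\lfloor s/11\rfloor$ and suppose for now that $b\ge1$.

1. Measure $b$ qubits along each of three orthogonal axes, obtaining an empirical Bloch vector $\hat r$. Choose an orthonormal frame $e_1,e_2,e_3$ with $\hat r$ parallel to $e_3$. All coordinates below refer to this frame.

2. Measure $b$ qubits along $e_3$ and write their mean outcome as $\cos\alpha$, with $\alpha\in[0,\pi]$. In the same round, measure a *test batch* of $3b$ qubits, $b$ along each $e_i$. From its mean outcomes $z=(z_1,z_2,z_3)$, compute the score $y=\Lambda(z)$, where
$$\Lambda(z)=\sqrt b\,\max\{|z_1|,|z_2|,|\arccos z_3-\alpha|\}.\tag{5}$$

3. Set $\eta=\sin\alpha+b^{-1/2}$. Draw a unit vector $u$ with density
$$p(u)=\frac1Z\,\frac{\eta}{(\eta+\sin\varphi)^3}\tag{6}$$
relative to the uniform distribution, where $\varphi$ is the angle between $u$ and $e_3$. Measure $N=k+4b$ further qubits along $u$ and record the Hamming weight $h$.

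The last round is the shallow measurement of Ref. [2] with a biased axis. Its normalization satisfies
$$Z\le\int_0^{\pi/2}\frac{\eta\,d\varphi}{(\eta+2\varphi/\pi)^{2}}\le\frac\pi2 .$$

#### 2. Estimator

Let $\Pi_h$ project onto Hamming weight $h$ along $u$. Let $\mathcal D(u,t)$ be the disc $\{|r|\le1,\ u\cdot r=t\}$, and put
$$q=(1-t)/2,\qquad B_{N,h}(q)=\tbinom Nh q^h(1-q)^{N-h}.$$
For a Hermitian operator $Y$ on $N$ qubits and $|t|<1$, define $\beta_h$ by
$$\operatorname*{avg}_{r\in\mathcal D(u,t)}\mathrm{Tr}[Y\,\Pi_h\tau_r^{\otimes N}\Pi_h]=\beta_hB_{N,h}(q).\tag{7}$$
App. B 1 shows that $\beta_h$ is independent of $t$ and that $|\beta_h|\le\|Y\|_\infty$. With $w_h=(h+1)(N-h+1)$, so that $w_{-1}=w_{N+1}=0$, set
$$f_Y(u,h)=-\tfrac12\big(w_{h+1}\beta_{h+1}-2w_h\beta_h+w_{h-1}\beta_{h-1}\big).\tag{8}$$
The same appendix shows that, for uniform $u$, this is an unbiased estimator of $Y$ on PI states. Our estimator is
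$$\hat o=f_Y(u,h)/p(u),\qquad Y=O\otimes G_y\otimes I^{\otimes b},\tag{9}$$
where $G_y$ is built from the measurement of the test batch.

Conditioning on measurements of some qubits leaves the remaining ones PI. Thus the last round estimates $O\otimes G_y$ without bias. Eq. (4), applied conditionally on the frame and on $\alpha$, then gives $\mathbb E[\hat o]=\mathrm{Tr}[O\rho]$.

#### 3. Variance

In Eq. (9), the factor $G_y$ confines the disc average to a small region. The identities smooth the dependence on $h$, which reduces the second difference in Eq. (8). Apps. B 2–B 4 turn these two effects into the bounds
$$|\hat o|\lesssim\kappa^2(1+y)^5,\qquad \mathbb E(1+y)^{10}\lesssim1.\tag{10}$$
They give $V\lesssim\kappa^4$.

If $b=0$, we instead use Eq. (8) with uniform $u$, $N=k$ and $Y=O$. Then
$$|f_O|\le(k+2)^2/2,\tag{11}$$
which suffices because $\kappa\ge n/11$. This proves Theorem 2.

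### C. Shadows without feed-forward

**Theorem 3.** *For $n\ge2$ qubits and $1\le k\le n$, the following hold.*

*(a) If all qubits of each copy are measured along a common axis, then $S^*\gtrsim kS_0$. This holds even if individual outcomes are kept and the axis depends on earlier copies.*

*(b) If all measurements are single-qubit POVMs fixed in advance, possibly at random, then $S^*\gtrsim k^2S_0/(n\log2k)$.*

*(c) If $k\le n^{5/8}$, measuring the qubits along independent uniform axes admits estimators with $V\le C\exp\big(Ck^2/(n\log n)\big)$.*

The proof is in App. C. Together with Eq. (11), it gives the first two rows of Table I.

At $k=\lfloor n/2\rfloor$, no post-processing brings the worst-case cost of the shallow protocol of Ref. [2] below order $n$. No non-adaptive choice of single-qubit bases brings it below order $n/\log n$. Two steps of classical feed-forward make it constant.

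## IV. Permutation-invariant classical shadows in qudit systems

**Theorem 4.** *Fix $D\ge2$ and let $\nu=D(D-1)/2$. For all $1\le k\le n$, there is a protocol with $V\lesssim\kappa^\nu$. Arbitrary single-copy measurements have $S^*\asymp\kappa^\nu S_0$.*

The protocol applies the QST, measures the Young diagram, weakly measures the multiplicity register, and then measures that register in a random basis. The lower bound uses random combinations of small collective rotations, which the first $k$ qudits can imitate. Both are detailed in App. D.

The case $k=n$ also corrects a statement of Ref. [2]. The variance bound $O((n+D)^{2D})$ given there cannot hold for $D\ge6$. It rests on the multiplicity estimate $m_\lambda\le\binom{n+D-1}{D-1}$, whereas the largest multiplicity has order $n^\nu$.

## V. Conclusion and outlook

At fixed local dimension, the single-copy cost of PI shadows is set by the fraction of spectators. For qubits, the entire constant-cost regime is accessible without entangling gates.

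### A. Applications

Theorem 2 covers every bounded observable on a fixed fraction, less than one, of a PI qubit system. Examples include long Pauli strings, subsystem overlaps with pure states, and probabilities of collective-spin events on half of the qubits. Any $M$ of them can be estimated from $O(\varepsilon^{-2}\log(M/\delta))$ copies, with no assumption on the purity or entanglement of the state.

### B. Future works

For the first three rows of Table I, we have determined the constant-cost threshold but not the growth beyond it. We do not know whether two rounds suffice in Theorem 2, or whether it extends to qudits. We have also not optimized constants or classical running times.

---

## Appendix A: Background

### 1. Reduction to coherent states

**Lemma A1.** *Let $|g\rangle=|g\rangle_1|g\rangle_2$ be products of unit vectors, indexed by a probability space. Suppose that $P=d\int|g\rangle\langle g|\,dg$ and $d_2\int|g\rangle\langle g|_2\,dg$ are projectors. For $E\ge0$ on the first factor,*
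$$PEP\le\frac d{d_2}\,T\big[\langle g|E|g\rangle\big],\qquad T[f]:=d\int f(g)\,|g\rangle\langle g|\,dg.$$

*Proof.* The map $f\mapsto\int f(g)|g\rangle_2\,dg$ on $L^2$ has squared norm $1/d_2$. The same holds for vector-valued $f$. For $\psi=P\psi$, apply this to
$$E^{1/2}\psi=d\int\langle g|\psi\rangle\,\big(E^{1/2}|g\rangle_1\big)\otimes|g\rangle_2\,dg.$$
We obtain $\langle\psi|E|\psi\rangle\le(d^2/d_2)\int|\langle g|\psi\rangle|^2\langle g|E|g\rangle\,dg$. ∎

Every PI qubit state has a purification in $\mathrm{Sym}^n(\mathbb C^4)$ [8]. Apply the lemma to $n$-fold tensor powers of uniform unit vectors in $\mathbb C^4$, split after $m$ factors. For $m\le n/2$,
$$d/d_2=\tbinom{n+3}3\big/\tbinom{n-m+3}3\le8,$$
which proves Eq. (3).

### 2. Lower bounds from testing

**Lemma A2.** *Let $\rho_0$ be a PI state, and let $(\rho_\omega,O_\omega)$ be a random PI state and observable. Suppose that*

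- *$|\mathrm{Tr}[O_\omega(\rho_\omega-\rho_0)]|>2\varepsilon$ with probability at least $p_0$;*
- *for every allowed one-copy measurement, the outcome laws satisfy $\mathbb E_\omega\mathrm{KL}(P_0\|P_\omega)\le\chi$.*

*Then $S^*\gtrsim p_0\log(1/\delta)/\chi$. For non-adaptive procedures, $\rho_0$ may also depend on $\omega$.*

*Proof.* The chain rule averages each measurement over its history under $\rho_0$. In both cases, the resulting law of the chosen measurement is independent of $\omega$. The mean divergence of the full records is thus at most $S\chi$.

Some $\omega$ with gap above $2\varepsilon$ therefore has divergence at most $S\chi/p_0$. Estimating $O_\omega$ distinguishes the two states with both errors at most $\delta$. By data processing, the divergence is at least $(1-2\delta)\log\frac{1-\delta}\delta\gtrsim\log(1/\delta)$. ∎

We will use that
$$dP_\omega/dP_0=1+x,\ \ |x|\le\tfrac12\quad\Longrightarrow\quad\mathrm{KL}(P_0\|P_\omega)\le\mathbb E_0[x^2].\tag{A1}$$
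For example, mix $|0\rangle^{\otimes n}$ and $|1\rangle^{\otimes n}$ with equal weights, or with weights $(1\pm5\varepsilon)/2$, and take $O=|0\rangle\langle0|$. This gives $S^*\gtrsim S_0$ for every class. In the lower bounds, we may therefore assume that the claimed factor multiplying $S_0$ is large.

## Appendix B: The adaptive shallow protocol

### 1. Inversion formula

Write a point of $\mathcal D(u,t)$ as $r=tu+\sqrt{1-t^2}\,x$, with $x$ in the unit disc orthogonal to $u$. In the eigenbasis of $u\cdot\vec\sigma$,
$$\tau_r=J(I+x\cdot\vec\sigma)J,\qquad J=\mathrm{diag}(\sqrt{1-q},\sqrt q).$$
Hence $\Pi_h\tau_r^{\otimes N}\Pi_h/B_{N,h}(q)$ is a state that depends on $x$ but not on $t$. This proves both claims about $\beta_h$.

Let $F(r)=\mathrm{Tr}[Y\tau_r^{\otimes N}]$, and let $\mathcal R(u,t)$ be its integral over $\mathcal D(u,t)$. Averaging over rotations about $u$ removes coherences between Hamming weights. The disc has area $4\pi q(1-q)$, so
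$$\mathcal R=4\pi q(1-q)\sum_h\beta_hB_{N,h}(q)=\frac{4\pi}{(N+1)(N+2)}\sum_hw_h\beta_hB_{N+2,h+1}(q).$$
Using $\partial_qB_{m,j}=m(B_{m-1,j-1}-B_{m-1,j})$ twice, and $\partial_t^2=\frac14\partial_q^2$, we get
$$\partial_t^2\mathcal R=-2\pi\sum_hf_Y(u,h)B_{N,h}(q).$$

For uniform $u$,
$$\mathbb E_u\,\mathcal R(u,u\cdot r)=\int_{|r'|\le1}\frac{F(r')}{2|r-r'|}\,dr'.$$
Taking the Laplacian at $|r|<1$ gives $\mathbb E_u\,\partial_t^2\mathcal R(u,u\cdot r)=-2\pi F(r)$.

At $t=u\cdot r$, the probability of weight $h$ is $B_{N,h}(q)$. Thus $f_Y$ is unbiased on every $\tau_r^{\otimes N}$ with $|r|<1$. These operators span the PI operators, so $f_Y$ is unbiased on all PI states.

### 2. Concentration of the score

Let $z$ be the average of $b$ independent signs with mean $r_i$, and put $\theta=\arccos z-\arccos r_i$. The corresponding binary divergence is at least $-2\log\cos(\theta/2)\ge\theta^2/4$. Chernoff's bound therefore gives
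$$\Pr[\sqrt b\,|\theta|\ge x]\le2e^{-x^2/4}.$$
Since also $|z-r_i|\le|\theta|$, a test batch in the state $\tau_r^{\otimes3b}$ satisfies
$$\Pr\big[|\Lambda(z)-\Lambda(r)|\ge x\big]\le6e^{-x^2/4}.\tag{B1}$$

Now run the first two rounds on $\tau_r^{\otimes7b}$. In the chosen frame, $|r_1|,|r_2|\le|r-\hat r|$. The Chernoff bound for $\hat r$ and $\alpha$ shows that $\Lambda(r)$ has Gaussian tails, uniformly in $r$. By Eq. (B1), so does $y$. As $7b\le n/2$, Eq. (3) proves the second bound in Eq. (10) for all PI states.

For the rest of this appendix, fix the frame, $\alpha$ and $y$. Let $K_L=\{|r|\le1:\Lambda(r)\le L\}$. Eq. (B1) also implies
$$0\le g(r):=\mathrm{Tr}[G_y\tau_r^{\otimes3b}]\le12\sum_{j\ge0}e^{-j^2/4}\,\mathbf 1[r\in K_{y+j+1}].\tag{B2}$$

### 3. Smoothing by spectators

Fix $u$ and $h$. Choose $q=(h+1)/(N+2)$, and put $t=1-2q$ and $v=q(1-q)$. Then $w_h=(N+2)^2v$ and $(N+2)v\ge1/2$.

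Set $c_j=\beta_jB_{N,j}(q)$, extended by zero outside $0\le j\le N$. Let $\Delta^2$ denote the centred second difference. Eq. (8) becomes
$$f_Y=-\frac{w_h}{2B_{N,h}(q)}\Big[(\Delta^2c)_h+\frac{c_{h+1}}{h+1}+\frac{c_{h-1}}{N-h+1}\Big].\tag{B3}$$

We use three binomial estimates:
$$\max_jB_{m,j}(q)\lesssim(1+mv)^{-1/2},\qquad \|\Delta^2B_{b,\cdot}(q)\|_1\lesssim(1+bv)^{-1},\qquad B_{N,h}(q)\gtrsim(Nv)^{-1/2}.$$
The first is standard. For the second, split the binomial into a convolution of two nearly equal halves and take one difference of each. By unimodality, each difference has $\ell_1$ norm twice the largest probability. For the third, note that $B_{N,h}(q)\ge B_{N+2,h+1}(q)$. The latter is the largest probability of a distribution with variance $(N+2)v$, so Chebyshev's inequality applies.

By Eq. (7), appending $b$ identities to an observable convolves its sequence $c$ with $B_{b,\cdot}(q)$. Thus $c=c'*B_{b,\cdot}(q)$, where $c'$ is the sequence of $O\otimes G_y$.

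Moreover, $\pm O\otimes G_y\le I\otimes G_y$. Hence $|c'|\le B_{k,\cdot}(q)*c''$, where $c''\ge0$ is the sequence of $G_y$. The sum of $c''$ is the average $\bar g$ of $g$ over $\mathcal D(u,t)$. It follows that
$$\max_j|c'_j|\lesssim\bar g\,(1+kv)^{-1/2}.$$

Finally,
$$\frac1{h+1}+\frac1{N-h+1}=\frac1{(N+2)v}\lesssim\frac1{1+bv}.$$
Inserting these bounds into Eq. (B3), and using $k\ge N/2$, gives
$$|f_Y|\lesssim\frac{n^2v\,\bar g}{1+bv}\lesssim\frac{n^2}{1+b(1-t^2)}\int_{\mathcal D(u,t)}g.\tag{B4}$$

### 4. Sections of the localized region

For $L\ge1$, the set $K_L$ lies in the box
$$|r_1|,|r_2|\le L/\sqrt b,\qquad|r_3-\cos\alpha|\le L^2\eta/\sqrt b.$$
Project a section normal to $u$ onto the faces of this box. Its area is $O(L^2/(b|\cos\varphi|))$, and also $O(L^3\eta/(b\sin\varphi))$. Use the first bound if $\sin\varphi<\min(\eta,1/2)$ and the second otherwise. As $\eta\le2$,
$$\mathrm{area}\big(K_L\cap\mathcal D(u,t)\big)\lesssim\frac{L^3\eta}{b(\eta+\sin\varphi)}.\tag{B5}$$

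Suppose the section contains a point $r$. From $1-t^2=1-|r|^2+|u\times r|^2$, we obtain
$$1-r_3^2u_3^2\le2(1-t^2)+3(r_1^2+r_2^2)\le2(1-t^2)+6L^2/b.$$
The left side is at least $\max(\sin^2\varphi,\,1-r_3^2)$, and $\sqrt{1-r_3^2}\ge\eta-2L/\sqrt b$. Therefore
$$b(\eta+\sin\varphi)^2\lesssim L^2\big(1+b(1-t^2)\big).\tag{B6}$$

Combining Eqs. (B2) and (B4)–(B6) yields
$$|f_Y|\lesssim\frac{n^2}{b^2}(1+y)^5\frac{\eta}{(\eta+\sin\varphi)^3}.$$
Since $n/b\lesssim\kappa$ and $Z\le\pi/2$, dividing by $p(u)$ proves the first bound in Eq. (10). ∎

## Appendix C: Shadows without feed-forward

### 1. Common axis: Theorem 3(a)

Let $r$ be uniform in the unit ball, and let $\xi$ be uniform in the ball of radius $K=\sqrt k/4$. With $\theta=17\varepsilon$, take
$$\rho_0=\mathbb E_r\tau_r^{\otimes n},\qquad\rho_\xi=\mathbb E_r\big[(1+\theta\sin(\xi\cdot r))\,\tau_r^{\otimes n}\big],\qquad O_\xi=\sin\Big(\frac1k\sum_{i\le k}\xi\cdot\vec\sigma_i\Big).$$
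In the state $\tau_r^{\otimes k}$, the argument of the last sine has mean $\xi\cdot r$ and standard deviation at most $1/4$. The gap is thus at least $\theta\big(\mathbb E_r\sin^2(\xi\cdot r)-1/4\big)$. For large $k$, this is at least $\theta/8>2\varepsilon$ whenever $|\xi|\ge K/2$, an event of probability $7/8$.

Outcomes along $u$ depend on $r$ only through $t=u\cdot r$. By data processing and Eq. (A1),
$$\mathrm{KL}\le\theta^2\,\mathbb E_t\Big|\operatorname*{avg}_{r\in\mathcal D(u,t)}e^{i\xi\cdot r}\Big|^2.$$
Let $a(t)$ be the area of the disc. By the two-dimensional Plancherel identity, the squared modulus has $\xi$-average $O(1/(K^2a(t)))$. The density of $t$ on $[-1,1]$ is $3a(t)/(4\pi)$. Hence $\mathbb E_\xi\mathrm{KL}\lesssim\varepsilon^2/k$, and Lemma A2 applies. ∎

### 2. Non-adaptive lower bound: Theorem 3(b)

Let $e$ be a uniform unit vector. Put $\theta=17\varepsilon\le1$, $x_0=1/(4k)$ and $x_1=(1+\theta)x_0$. Compare the states $\tau_{(1-2x_i)e}^{\otimes n}$, for $i=0,1$, using $O=\tau_e^{\otimes k}$. The gap is
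$$(1-x_0)^k-(1-x_1)^k\ge\theta/8>2\varepsilon.$$

Any qubit POVM can be refined to elements $p_j(I+v_j\cdot\vec\sigma)$, with $|v_j|=1$ and $\sum_j p_j=1$. Bounding KL by the $\chi^2$ divergence gives, for one qubit,
$$\mathrm{KL}\le\sum_jp_j\frac{(2\theta x_0)^2}{1+(1-2x_1)\,v_j\cdot e}.$$
Each $v_j\cdot e$ is uniform on $[-1,1]$, so the average is $O(\varepsilon^2\log(2k)/k^2)$. Sum over the $n$ qubits and apply the non-adaptive case of Lemma A2. ∎

### 3. Non-adaptive upper bound: Theorem 3(c)

Ordinary local shadows handle bounded $n$, so assume that $n$ is large. We use two groups of $m=\lfloor n/4\rfloor$ qubits. By linearity and Eq. (3), it suffices to check unbiasedness and the second moment on $\tau_r^{\otimes2m}$. Each outcome is then a unit vector $v$ with density $1+r\cdot v$.

*Single-qubit estimates.* From the first group, compute $\hat r=\frac3m\sum_iv_i$ and $e=\hat r/|\hat r|$. Put $d=|r-\hat r|$ and $\beta=1-|r|^2$. By Hoeffding's inequality, $\sqrt n\,d$ has Gaussian tails. Writing $r=r_\perp+r_3e$, we have $|r_\perp|\le d$ and $1-r_3\le\beta+2d$.

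Condition on the first group. Let $\zeta=n^{-1/4}$ and define
$$\psi(w)=\frac{\mathbf 1[w\ge\zeta]/w-(1-\zeta/2)}{\frac12\log(2/\zeta)-(1-\zeta/2)},\qquad x(v)=3v_\perp+\big(1-\psi(1+v\cdot e)\big)e.$$
The variable $w=1+v\cdot e$ has density $(1-r_3+r_3w)/2$ on $[0,2]$. Direct integration over this interval gives
$$\tfrac12\int\psi=1,\qquad\int w\psi=0,\qquad\int\psi^2\lesssim n^{1/4},\qquad\int w\psi^2\lesssim1/\log n.$$
Thus $\mathbb E\,x(v)=r$, and the covariance $\Sigma$ of $x(v)$ satisfies
$$\mathrm{Tr}\,\Sigma\lesssim n^{1/4},\qquad r^T\Sigma r\lesssim n^{1/4}(\beta+d)+1/\log n.\tag{C1}$$

*The estimator.* Let $\hat o$ be the average of $\mathrm{Tr}[O\bigotimes_i\tau_{x(v_i)}]$ over ordered $k$-tuples of distinct qubits in the second group. It is unbiased by independence.

Expand
$$F(r+\xi):=\mathrm{Tr}[O\tau_{r+\xi}^{\otimes k}]=\sum_j\tbinom kj\,T_j(\xi,\dots,\xi),$$
with real symmetric $j$-linear forms $T_j$. Terms of $\hat o$ that involve different sets of the centred variables $x(v_i)-r$ are orthogonal. Hence
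$$\mathbb E[\hat o^2]=\sum_j\frac{\binom kj^2}{\binom mj}\langle T_j,\Sigma^{\otimes j}T_j\rangle\le\sum_j\frac{\binom kj^2j!}{(m-k)^j}\langle T_j,\Sigma^{\otimes j}T_j\rangle=\mathbb E_\xi|F(r+\xi)|^2.\tag{C2}$$
The last equality is Wick's formula for a circular complex Gaussian vector $\xi$ with covariance $\Sigma/(m-k)$.

*The Gaussian average.* For complex $a$, we have $|F(a)|\le\|\tau_a\|_1^k$ and
$$\|\tau_a\|_1^2=\|\tau_a\|^2+2|\det\tau_a|=\tfrac12\big(1+|a|^2+|1-a\cdot a|\big).$$
For $\gamma>0$ and complex $z$,
$$|\beta-z|\le\gamma+|\beta+\gamma-z|\le\beta+2\gamma-\mathrm{Re}\,z+\frac{|z|^2}{2(\beta+\gamma)}.$$
Taking $z=2r\cdot\xi$, we obtain
$$|F(r+\xi)|^2\le e^{k\gamma+Q},\qquad Q=k\Big(|\xi|^2+\frac{|r\cdot\xi|^2}{\beta+\gamma}\Big).$$

Choose $\gamma=C(k/n)(n^{1/4}d+1/\log n)$ with $C$ large. Eq. (C1) and $k\le n^{5/8}$ give $\mathbb E Q\le1/2$. Since $Q$ is a nonnegative Hermitian form in $\xi$,
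$$\mathbb E e^Q\le(1-\mathbb EQ)^{-1}\le2.$$
Eq. (C2) is therefore at most $2\exp\big(C\sqrt n\,d+Ck^2/(n\log n)\big)$. Averaging over the first group finishes the proof. ∎

## Appendix D: Optimal shadows for qudits

We use Schur–Weyl duality, Schur orthogonality, Pieri's rule and Weyl's dimension formula [15].

Let the Young diagram $\lambda$ have $a_\ell$ columns of height $\ell$, and place one qudit in each box. For $g\in\mathsf{SU}(D)$ with columns $g_i$, define the unit vector
$$|g\rangle_\lambda=\bigotimes_{\ell=1}^D(g_1\wedge\dots\wedge g_\ell)^{\otimes a_\ell}.$$
These vectors span an irreducible representation $\mathcal Q_\lambda$ of dimension
$$m_\lambda=\prod_{i<j}\frac{\sum_{\ell=i}^{j-1}(a_\ell+1)}{j-i}.\tag{D1}$$
Its projector is $P=m_\lambda\int|g\rangle\langle g|_\lambda\,dg$.

### 1. Upper bound

*Reduction to one block.* The QST produces a random $\lambda$ and a state $\omega_\lambda$ on $\mathcal Q_\lambda$. Averaging $\omega_\lambda$ over $\lambda$ and over permutations recovers $\rho$. We may therefore draw a uniform ordered list of $k$ boxes, place $O$ on them, and estimate $\mathrm{Tr}[O\omega_\lambda]$.

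For $\ell<D$, let $X_\ell$ count the columns of height $\ell$ whose top box is a spectator. Select $b_\ell=\lfloor X_\ell/2\rfloor$ of them. The selected columns form a diagram $\mu$, and the others form a diagram $\lambda-\mu$. Eq. (D1) gives $m_\lambda/m_{\lambda-\mu}\le2^\nu$. We construct an estimator with second moment $O(m_\lambda/m_\mu)$.

*Geometry.* Let $R_\ell(g)$ project onto the span of $g_1,\dots,g_\ell$, and define the pseudometric
$$d(g,g')^2=\sum_{\ell<D}b_\ell\|R_\ell(g)-R_\ell(g')\|^2.$$
In terms of the principal angles $\theta_{\ell i}$ between these subspaces, $d^2=2\sum_{\ell,i} b_\ell\sin^2\theta_{\ell i}$. Therefore
$$|\langle g|g'\rangle_\mu|^2=\prod_{\ell,i}\cos^{2b_\ell}\theta_{\ell i}\le e^{-d^2/2}.\tag{D2}$$

For $L\ge1$, let $\mu'$ have $\lfloor b_\ell/L^2\rfloor$ columns of height $\ell$. If $d\le L$, Bernoulli's inequality gives $|\langle g|g'\rangle_{\mu'}|^2\ge2^{-D}$. This squared overlap integrates to $1/m_{\mu'}\lesssim L^{2\nu}/m_\mu$. So a ball of radius $L$ has measure $O(L^{2\nu}/m_\mu)$, and
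$$Z:=\int e^{-d(x,g)}\,dg\lesssim1/m_\mu.\tag{D3}$$
By invariance, $Z$ does not depend on $x$.

*An auxiliary POVM.* The following measurement is used only to define the estimator. In the state $|g\rangle_\lambda$, the selected top qudits are independent, with states $R_\ell(g)/\ell$. Apply a fixed, finite, informationally complete POVM to each, and form the linear estimates $\hat R_\ell$. Let $\hat g$ minimize $\sum_\ell b_\ell\|\hat R_\ell-R_\ell(\hat g)\|^2$. Hoeffding's inequality and the triangle inequality give $\mathbb E\,e^{c\,d(\hat g,g)^2}\lesssim1$.

Finally, output $x\in\mathsf{SU}(D)$ with density $m_\mu|\langle x|\hat g\rangle_\mu|^2$. This defines a POVM $E_x\,dx$ on the spectators. By Eq. (D2),
$$e_x(g):=\langle g|E_x|g\rangle_\lambda\lesssim m_\mu e^{-c\,d(x,g)^2}.\tag{D4}$$

*The protocol.* Let $f_x(g)=e^{-d(x,g)}/Z$ and $F_x=T[f_x]$, with $T$ as in Lemma A1. The operators $F_x$ are invertible on $\mathcal Q_\lambda$ and integrate to $P$.

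Apply the instrument with Kraus operators $F_x^{1/2}$, and then measure in a Haar-random basis of $\mathcal Q_\lambda$. On obtaining the vector $\phi$, output
$$\hat o=(m_\lambda+1)\langle\phi|B_x|\phi\rangle-\mathrm{Tr}B_x,\qquad B_x=F_x^{-1/2}P(O\otimes E_x)PF_x^{-1/2}.$$
Given $x$, this is the usual unbiased estimator of $B_x$, with variance at most $3\|B_x\|^2$ [1]. Its second moment is thus at most $4\|B_x\|^2$. Since $\int E_x\,dx=I$, its overall mean is $\mathrm{Tr}[O\omega_\lambda]$.

*The second moment.* Put $M_x=F_x^{-1/2}PE_xPF_x^{-1/2}$. From $-M_x\le B_x\le M_x$ we get
$$\|B_x\|^2\le\|M_x\|^2\le\|M_x\|_\infty\mathrm{Tr}M_x.$$
Eqs. (D3) and (D4) give $e_x\lesssim f_x$. Lemma A1, applied to $|g\rangle_\lambda=|g\rangle_\mu|g\rangle_{\lambda-\mu}$, then gives $\|M_x\|_\infty\lesssim1$.

The operator Jensen inequality $T[f]^{-1}\le T[1/f]$ gives
$$\mathrm{Tr}M_x\le m_\lambda\int\frac{e_x}{f_x}\,dg\lesssim m_\lambda\int e^{d-cd^2}\,dg\lesssim\frac{m_\lambda}{m_\mu}.$$

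It remains to average over the placement of $O$. By Eq. (D1),
$$\frac{m_\lambda}{m_\mu}\lesssim\sum_{\ell<D}\Big(\frac{a_\ell+1}{X_\ell+1}\Big)^\nu.$$
Each $X_\ell$ is hypergeometric, and Vandermonde's identity yields
$$\mathbb E\prod_{i=1}^\nu\frac{a_\ell+i}{X_\ell+i}=\sum_{j\ge0}\frac{\binom{a_\ell+\nu}{j+\nu}\binom{n-a_\ell}{s-j}}{\binom ns}\le\frac{\binom{n+\nu}{s+\nu}}{\binom ns}\lesssim\kappa^\nu.$$
Hence $V\lesssim\kappa^\nu$. ∎

### 2. Lower bound

We may assume that $\kappa$ is large, so that $s\le k$. Choose $\lambda$ with $a_\ell\ge\lfloor n/\nu\rfloor$ for all $\ell<D$. Then $m_\lambda\gtrsim n^\nu$.

Let $\rho_0$ be maximally mixed on the $\lambda$-isotypic subspace. It commutes with all PI operators. We write $A_\lambda$ for the action of a PI operator $A$ on $\mathcal Q_\lambda$.

*Small rotations.* Draw $U=e^{iH}$ from the Haar measure of $\mathsf{SU}(D)$, conditioned on having a traceless generator with $\|H\|_\infty\le1/(10\sqrt{s+1})$. The conditioning event has measure $\gtrsim(s+1)^{-(D^2-1)/2}$. We claim that every unit vector $x\in\mathcal Q_\lambda$ satisfies
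$$\mathbb E_U|\langle x|U^{\otimes n}|x\rangle|^2\lesssim\kappa^{-\nu}.\tag{D5}$$

To prove this, decompose $\mathcal Q_\lambda\otimes(\mathbb C^D)^{\otimes s}$ into irreps $\mu$ with multiplicities $c_\mu$. By Pieri's rule, $c_\mu$ is at most the multinomial coefficient $\binom s{\mu-\lambda}$. Thus $c_\mu/D^s\lesssim(s+1)^{-(D-1)/2}$.

By Schur's lemma, the state $|x\rangle\langle x|\otimes(I/D)^{\otimes s}$ has weight $p_\mu=c_\mu m_\mu/(m_\lambda D^s)$ on the component $\mu$. Schur orthogonality now gives
$$\int|\langle x|U^{\otimes n}|x\rangle|^2\,\Big|\frac{\mathrm{Tr}\,U}D\Big|^{2s}dU\le\sum_\mu\frac{p_\mu^2}{m_\mu}\le\max_\mu\frac{p_\mu}{m_\mu}\lesssim\frac{(s+1)^{-(D-1)/2}}{m_\lambda}.$$
On the conditioning event, $|\mathrm{Tr}\,U/D|^{2s}\ge1/2$. Dividing by the measure of this event proves Eq. (D5).

*Imitation on $k$ qudits.* For an independent uniform phase $\zeta$, let $a$ and $b$ be the Hermitian parts of $\zeta U^{\otimes n}$ and $\zeta(e^{inH/k})^{\otimes k}\otimes I$. Let $(A,B)$ be the centred Gaussian pair of Hermitian matrices with the same covariance as $(a,b)$. Then $A$ is PI, and $B$ acts on the first $k$ qudits.

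Use the seminorm $|X|_0^2=\mathbb E\,\mathrm{Tr}[\rho_0X^\dagger X]$. We have $|A|_0^2=1/2$.

The generators of the two rotations commute. They differ by $\sum_it_iH_i$, where $t_i=-s/k$ for $i\le k$ and $t_i=1$ otherwise. Since $\sum_it_i=0$ and $\rho_0$ is PI,
$$\mathrm{Tr}\Big[\rho_0\Big(\sum_it_iH_i\Big)^2\Big]=\Big(\sum_it_i^2\Big)\mathrm{Tr}[\rho_0(H_1^2-H_1H_2)]\le4s\|H\|_\infty^2.$$
Hence $|A-B|_0^2\le1/50$.

Set $\gamma=1/10$, $Y=\sin(\gamma A)$ and $O=\sin(\gamma B)$. As $a$ and $b$ are contractions, Wick's formula gives $\|\mathbb EA^6\|_\infty,\|\mathbb EB^6\|_\infty\le15$. From $|\sin t-t|\le|t|^3/6$, we obtain
$$|Y/\gamma-A|_0\le\gamma^2,\qquad|O/\gamma-B|_0\le\gamma^2.$$
The Cauchy–Schwarz inequality then yields
$$\mathbb E\,\mathrm{Tr}[\rho_0YO]\ge\gamma^2/3.\tag{D6}$$

*Information per copy.* Write $A_\lambda=\sum_jz_jA_j$, with independent standard Gaussians $z_j$. Eq. (D5) and polarization give $\sum_j|\langle x'|A_j|x\rangle|^2\lesssim\kappa^{-\nu}$ for all unit vectors $x,x'$. By Duhamel's formula,
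$$\partial_{z_j}e^{i\gamma A_\lambda}=i\gamma\int_0^1e^{it\gamma A_\lambda}A_je^{i(1-t)\gamma A_\lambda}\,dt.$$
The function $z\mapsto\langle x|Y_\lambda|x\rangle$ therefore has squared gradient $O(\kappa^{-\nu})$. It is odd, so its mean is zero.

The Gaussian Poincaré inequality $\mathrm{Var}\,F\le\mathbb E|\nabla F|^2$ [16], followed by convexity, shows that every fixed state $\omega$ on $\mathcal Q_\lambda$ satisfies
$$\mathbb E\,\mathrm{Tr}[\omega Y_\lambda]^2\lesssim\kappa^{-\nu}.\tag{D7}$$

*The hard instance.* Put $\bar Y=\mathrm{Tr}[\rho_0Y]$ and $\theta=17\varepsilon/\gamma^2\le1/4$. Define the PI state
$$\rho_A=\rho_0\big(I+\theta(Y-\bar YI)\big).$$
For any POVM element, the likelihood ratio between $\rho_A$ and $\rho_0$ is $1+\theta(\mathrm{Tr}[\omega Y_\lambda]-\bar Y)$. Here $\omega$ is the normalized reduction of that element to $\mathcal Q_\lambda$. Eqs. (A1) and (D7) give
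$$\mathbb E\,\mathrm{KL}\lesssim\varepsilon^2\kappa^{-\nu}.$$

The gap is $\theta\Gamma$, where $\Gamma=\mathrm{Tr}[\rho_0(Y-\bar YI)O]\le2$. For large $\kappa$, Eqs. (D6) and (D7) give $\mathbb E\Gamma\ge\gamma^2/4$. Thus $\Gamma\ge\gamma^2/8$ with probability at least $\gamma^2/16$, and on this event the gap exceeds $2\varepsilon$. Lemma A2 gives $S^*\gtrsim\kappa^\nu S_0$, which completes the proofs of Theorems 4 and 1. ∎

## References

[1] H.-Y. Huang, R. Kueng and J. Preskill, *Predicting many properties of a quantum system from very few measurements*, Nat. Phys. **16**, 1050 (2020).

[2] F. Sauvage and M. Larocca, *Classical shadows with symmetries*, arXiv:2408.05279.

[3] G. Tóth et al., *Permutationally invariant quantum tomography*, Phys. Rev. Lett. **105**, 250403 (2010).

[4] E. R. Anschuetz, A. Bauer, B. T. Kiani and S. Lloyd, *Efficient classical algorithms for simulating symmetric quantum systems*, Quantum **7**, 1189 (2023).

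[5] S. Y. Chang, M. Larocca and M. Cerezo, *Practical framework for simulating permutation-equivariant quantum circuits*, arXiv:2603.13072.

[6] G. Karaiskos, A. Raza, D. Rudolph, D. E. Koh and S. Gharibian, *Verification complexity and extension of classical shadows*, arXiv:2609.40107.

[7] M. West et al., *Classical shadows with arbitrary group representations*, arXiv:2604.01429.

[8] M. Christandl, R. König, G. Mitchison and R. Renner, *One-and-a-half quantum de Finetti theorems*, arXiv:quant-ph/0602130.

[9] A. Müller-Hermes, I. Nechita and D. Reeb, *A refinement of Reznick's Positivstellensatz with applications to quantum information theory*, arXiv:1909.01705.

[10] M. Christandl, R. König and R. Renner, *Postselection technique for quantum channels with applications to quantum cryptography*, Phys. Rev. Lett. **102**, 020504 (2009).

[11] G. M. D'Ariano, L. Maccone and M. Paini, *Spin tomography*, J. Opt. B **5**, 77 (2003).

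[12] D. H. Mahler et al., *Adaptive quantum state tomography improves accuracy quadratically*, Phys. Rev. Lett. **111**, 183601 (2013).

[13] V. Vovk, A. Gammerman and G. Shafer, *Algorithmic Learning in a Random World* (Springer, 2005).

[14] W. Hoeffding, *A class of statistics with asymptotically normal distribution*, Ann. Math. Stat. **19**, 293 (1948).

[15] W. Fulton and J. Harris, *Representation Theory: A First Course* (Springer, 1991).

[16] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities* (Oxford University Press, 2013).
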